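\documentclass[10pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\begin{document}
\title[Sharp $\varepsilon$-Nash rates with controlled jumps]{Sharp $\varepsilon$-Nash rates for Lipschitz feedbacks\\ in one-dimensional mean-field games with controlled jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the one-dimensional $n$-player game with controlled jumps of Benazzoli, Campi and Di Persio. The dynamics have bounded coefficients, and the data are Lipschitz in the state, the action and the $2$-Wasserstein distance. If the initial law has a moment of order $q>4$, a Lipschitz feedback solving the mean-field game gives an $O(n^{-1/4})$-Nash equilibrium. We show that some game attains this rate if and only if the support of the initial law is not an unbounded interval. For log-concave initial laws with unbounded support we improve the rate, without ellipticity, to $n^{-1/2}\exp\{(\frac12\log K+o(1))\log n/\log\log n\}$. Here $K$ is the Lipschitz constant of the map sending the state before a jump to the state after it. We construct games with Gaussian initial law that attain this bound, constant included: without Brownian noise for every $K>1$, and with unit volatility for every $K>2$.
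\end{abstract}

\maketitle

\section{Introduction}
This paper asks how accurate the mean-field approximation is for a symmetric game in which the players control the size of their jumps. We find that the answer depends on whether the initial states are bounded, and on how much a jump can stretch the state space.

Mean-field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. One of their main uses is to produce approximate Nash equilibria for games with many players; see, e.g., \cite{CD}. Benazzoli, Campi and Di Persio studied existence for MFGs with controlled jumps in \cite{BCDP1}, and the approximation problem in \cite{BCDP}.\medskip

In their game, Player $i$ chooses a control $\gamma^i$ for the real-valued state
\begin{equation}\label{eq:X}
dX^i_t=b(t,X^i_t,\mu^n_t)\,dt+\sigma(t,X^i_t)\,dW^i_t+\beta(\mu^n_{t-},\gamma^i_t)\,d\widetilde N^i_t,\qquad X^i_0=\xi^i\sim\chi,
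\end{equation}
where $\mu^n_t=\frac1n\sum_j\delta_{X^j_t}$ and $\widetilde N^i$ is a compensated Poisson process. Her cost is
\begin{equation}\label{eq:J}
J^{i,n}(\gamma)=\E\left[\int_0^Tf(t,X^i_t,\mu^n_t,\gamma^i_t)\,dt+g(X^i_T,\mu^n_T)\right].
\end{equation}
The coefficients of \eqref{eq:X} are bounded, and all data are Lipschitz as in Assumption \ref{a:data} below. Suppose that every player uses a Lipschitz feedback $\hat\gamma$ solving the MFG, whose flow of laws is $\hat\mu$. Let $\varepsilon_n$ be the largest saving available to a single deviating player. If $\chi$ has a moment of order $q>2$, $q\ne4$, the argument of \cite{BCDP} gives
\begin{equation}\label{eq:old}
\varepsilon_n=O(n^{-\alpha/2}),\qquad \alpha=\min\left\{\frac12,\frac{q-2}{q}\right\}.
\end{equation}
This bound stops at $n^{-1/4}$, however regular $\chi$ is.

Our first result identifies the initial laws for which it has to stop there. For $q>4$, the order $n^{-1/4}$ is attained by some game exactly when $\supp\chi$ is not an unbounded interval. In particular it is attained for a uniform law and for every Gaussian law truncated to a bounded interval.

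Our main results give the worst-case rate for the Gaussian law itself:
\begin{equation}\label{eq:new}
n^{-1/2}\exp\left\{\Big(\frac{\log K}{2}+o(1)\Big)\frac{\log n}{\log\log n}\right\},\qquad
K=\sup_t\operatorname{Lip}\big(x\mapsto x+\beta(\hat\mu_t,\hat\gamma(t,x))\big).
\end{equation}
The upper bound holds for every log-concave $\chi$ with unbounded support, and $\sigma$ may vanish. Thus the exponent of \cite{BCDP} can be doubled for these laws. The matching examples, with $\sigma\equiv0$ for $K>1$ and $\sigma\equiv1$ for $K>2$, show that no bound of the form $n^{-1/2}(\log n)^C$ holds in general. They concern the profile built from the MFG solution, and their costs are Lipschitz but not smooth.

The mechanism is the following. Empirical measures converge slowly when two pieces of mass are separated by an almost empty interval. A jump can detach a piece from a bounded support. It cannot do so from an unbounded interval, because the jump map is continuous and moves points by a bounded amount. What a jump can do is thin out the mass in an interval by a factor $K$. Among $n$ players, some jump about $\log n/\log\log n$ times, and this accounts for \eqref{eq:new}.

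We close with a short account of related work. The rate \eqref{eq:old} comes from the general estimate of Fournier and Guillin \cite{FG}. Faster rates are known under more restrictive dependence on the measure \cite{HMC,HHL}. Djete and Touzi \cite{DT} strengthen the approximation in another direction, making it uniform in the initial state. Lower bounds for finite-state games in discrete time appear in \cite{YGH}. The work closest to our estimates is the memoir of Bobkov and Ledoux \cite{BL}. For a given law on the line, they relate the order $n^{-1/4}$ to gaps in the support, and faster rates to isoperimetric inequalities. Our Lemmas \ref{l:kernel}, \ref{l:lower} and \ref{l:upper} are variants of their arguments. Near-gaps far in the tail are also behind the slow rates for smoothed empirical measures in \cite{BJPR}. The new points here are an isoperimetric inequality for the marginals of a possibly degenerate jump diffusion (Proposition \ref{p:mix}) and the examples showing that the resulting rate is exact. The general idea of gluing functional inequalities through overlaps comes from decomposition methods for Markov chains \cite{MR}.\medskip

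Section \ref{s:game} sets out the game, the assumptions and some estimates on empirical distributions. Section \ref{s:rates} states the results and proves the upper bounds. The examples are built in Section \ref{s:ex}.

\section{The game with controlled jumps and its mean-field limit}\label{s:game}

Here we fix the model and reduce the study of $\varepsilon_n$ to that of independent samples. We write $d_W$ for the $2$-Wasserstein distance and $|E|$ for the Lebesgue measure of a set $E\subset\R$. Positive constants $c,C$ may change from line to line and never depend on $n$.

\subsection{The $n$-player game $G_n$.}
Let $\xi\sim\chi$, a Brownian motion $W$ and a Poisson process $N$ with intensity $\lambda(t)$ be independent. Let $(\xi^i,W^i,N^i)$, $i\le n$, be independent copies of this triple. We use the usual augmentation of the filtration they generate. A strategy is a predictable process with values in a compact interval $A$. States and costs are given by \eqref{eq:X} and \eqref{eq:J}.

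\subsection{The limiting game $G_\infty$ and the assumptions.}
Given a deterministic flow $(\mu_t)$, replace $\mu^n$ by $\mu$ in \eqref{eq:X} and \eqref{eq:J}, and use the single triple $(\xi,W,N)$. This defines a state $Y$ and a cost $J$. A solution of $G_\infty$ is a flow $\hat\mu$ together with a control that minimizes $J$ for this flow and whose state has marginals $\hat\mu_t$.

\begin{assump}\label{a:data}
All data are measurable, and:
\begin{enumerate}
\item $\chi$ has a finite moment of some order $q>2$;
\item $b,\sigma,\beta,\lambda$ and $f(\cdot,0,\delta_0,\cdot)$ are bounded;
\item $b,\sigma,\beta,f,g$ are Lipschitz in the state, the measure (for $d_W$) and the action, uniformly in time.
\end{enumerate}
\end{assump}

\begin{assump}\label{a:feedback}
$G_\infty$ has a solution whose control is $\hat\gamma(t,Y_{t-})$, where $\hat\gamma\colon[0,T]\times\R\to A$ is measurable and Lipschitz in $x$, uniformly in $t$.
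\end{assump}

\begin{definition}
Let $\hat X$ solve \eqref{eq:X} under the profile $\hat\gamma^n=(\hat\gamma(t,\hat X^i_{t-}))_{i\le n}$. Its \emph{Nash gap} is
\[
\varepsilon_n=J^{1,n}(\hat\gamma^n)-\inf_\eta J^{1,n}(\eta,\hat\gamma^n_{-1}),
\]
where $\eta$ ranges over the strategies of Player 1. By symmetry, $\varepsilon_n$ is the least $\varepsilon$ for which $\hat\gamma^n$ is an $\varepsilon$-Nash equilibrium.
\end{definition}

After a deviation, the other players may be taken to keep either their feedback or their control process. Our results hold under both conventions.

\begin{remark}
Regularity of $f$ in the action is not listed in \cite{BCDP}, but some is needed even for \eqref{eq:old}. Take $\chi=\frac12(\delta_0+\delta_1)$, $\sigma=\beta=g=0$, $b=1\wedge d_W(\mu,\chi)$, $A=[0,1]$ and $f=\mathbf 1_{\{a\neq0\}}$. Then $\hat\gamma(x)=1\wedge\operatorname{dist}(x,\{0,1\})$ solves $G_\infty$ with $\hat\mu\equiv\chi$. For odd $n$ the drift in $G_n$ is always positive, so $\varepsilon_n=T$.
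\end{remark}

\begin{notation}
Put $h(t,x)=\beta(\hat\mu_t,\hat\gamma(t,x))$, $B(t,x)=b(t,x,\hat\mu_t)-\lambda(t)h(t,x)$ and $\Gamma_t(x)=x+h(t,x)$. The flow $\hat\mu$ is continuous, and the equilibrium state solves
\begin{equation}\label{eq:Y}
dY_t=B(t,Y_t)\,dt+\sigma(t,Y_t)\,dW_t+h(t,Y_{t-})\,dN_t,\qquad Y_0=\xi.
\end{equation}
The coefficients are bounded and Lipschitz in $x$, and $\sup_t\E|Y_t|^q<\infty$. We call $K=\sup_t\operatorname{Lip}(\Gamma_t)$ the \emph{expansion constant}. Since $h$ is bounded, $K\ge1$.
\end{notation}

\subsection{Estimates for empirical distributions.}
For a law $\mu$ with finite second moment, let $\mu^{(n)}$ be the empirical measure of $n$ independent samples, and set $w_n(\mu)=\E\,d_W(\mu^{(n)},\mu)^2$. The first lemma is the coupling argument of \cite{CD,BCDP}, with the sampling error left unevaluated.

\begin{lemma}\label{l:nash}
Under Assumptions \ref{a:data} and \ref{a:feedback},
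\[
\varepsilon_n^2\le C\Delta_n,\qquad \Delta_n=\frac1n+w_n(\hat\mu_T)+\int_0^Tw_n(\hat\mu_t)\,dt.
\]
\end{lemma}
\begin{proof}
Let $Y^i$ solve \eqref{eq:Y} with the noise of Player $i$, and put $e(t)=\max_i\E|\hat X^i_t-Y^i_t|^2$. Then
\begin{equation}\label{eq:tri}
\E\,d_W(\mu^n_t,\hat\mu_t)^2\le2e(t)+2w_n(\hat\mu_t).
\end{equation}
The Lipschitz conditions and It\^o's isometry give $e(t)\le C\int_0^t(e(s)+w_n(\hat\mu_s))\,ds$. By Gronwall's lemma $e\le C\Delta_n$, and therefore $|J^{1,n}(\hat\gamma^n)-J(\hat\gamma)|\le C\Delta_n^{1/2}$.

Now let Player 1 use $\eta$, and replace $Y^1$ by the state of $G_\infty$ under $\eta$ and $\hat\mu$. The two versions of $Y^1_t$ differ by at most $C$ in $L^2$, because the coefficients are bounded. Hence \eqref{eq:tri} holds for the new systems with $4w_n(\hat\mu_t)+C/n$ as last term, and the same Gronwall argument applies. If the others keep their control processes, there is an extra term $\E|\hat\gamma(s,\hat X^i_s)-\hat\gamma(s,Y^i_s)|^2$, which is at most $C\Delta_n$ by the first part. In both cases $J^{1,n}(\eta,\hat\gamma^n_{-1})\ge J(\eta)-C\Delta_n^{1/2}$, with $C$ independent of $\eta$. Finally, conditioning on the noises of the other players shows that $J(\eta)\ge J(\hat\gamma)$.
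\end{proof}

\begin{notation}
Let $F$ and $F_n$ be the distribution functions of $\mu$ and $\mu^{(n)}$. For $x<y$ we write
\[
u=u_\mu(x,y)=\min\{F(x),1-F(y)\},\qquad v=v_\mu(x,y)=F(y)-F(x).
\]
So $v$ is the mass of $(x,y]$, and $u$ is the smaller of the masses on its two sides. Note that
\begin{equation}\label{eq:tail}
u_\mu(x,y)\le\mu\big(\{z:|z|\ge|x|\vee|y|\}\big).
\end{equation}
\end{notation}

\begin{lemma}\label{l:kernel}
We have $w_n(\mu)=2\iint_{x<y}H_n(x,y)\,dx\,dy$, where
\[
0\le H_n\le\min\{2u,\sqrt{u/n}\},\qquad\text{and}\qquad H_n\le\frac{u+v}{2nv}\quad\text{if }v>0.
\]
\end{lemma}
\begin{proof}
Apply the identity $((z'-z)^+)^2=2\iint_{x<y}\mathbf 1_{\{z\le x,\,z'>y\}}\,dx\,dy$ to the quantile coupling, which is optimal. This gives the formula with
\[
H_n=\E\big[(F_n(x)-F(y))^++(F(x)-F_n(y))^+\big].
\]
Each of the two terms has mean at most $F(x)$ and at most $1-F(y)$, so $H_n\le2u$. Their sum is at most $|F_n(z)-F(z)|$ both for $z=x$ and for $z=y$, so $H_n\le\sqrt{u/n}$. Lastly, each term has the form $(Z-v)^+\le Z^2/(4v)$, with $Z=F_n(x)-F(x)$ or $Z=F(y)-F_n(y)$. In both cases $\E Z^2\le(u+v)/n$.
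\end{proof}

\begin{lemma}\label{l:lower}
Suppose that $0<y-x\le1$, $u_\mu(x,y)\ge u_0\ge1/n$ and $v_\mu(x,y)\le\frac1{26}\sqrt{u_0/n}$. Then, for a universal $c>0$,
\[
\E\big[1\wedge d_W(\mu^{(n)},\mu)\big]\ge c\,(y-x)\,(u_0/n)^{1/4}.
\]
\end{lemma}
\begin{proof}
The variable $Z=F_n(x)-F(x)$ is centred, with variance $s^2\ge u_0/(2n)\ge1/(2n^2)$. The binomial fourth moment gives $\E Z^4\le3s^4+s^2/n^2\le5s^4$. By H\"older's inequality, $\E Z^+=\frac12\E|Z|\ge s/(2\sqrt5)$. The Paley--Zygmund inequality then shows that $Z\ge\frac1{13}\sqrt{u_0/n}$ with probability at least $1/80$. Every coupling of $\mu^{(n)}$ and $\mu$ moves a mass at least $Z-v$ across $(x,y]$. Hence $d_W(\mu^{(n)},\mu)^2\ge(y-x)^2(Z-v)^+$, and the claim follows.
\end{proof}

\section{Rates for the Markovian $\varepsilon$-Nash equilibrium}\label{s:rates}

We now state the three results. The first characterizes the initial laws for which the order $n^{-1/4}$ is optimal.

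\begin{theorem}\label{t:support}
Let $\chi$ have a finite moment of order $q>4$.
\begin{enumerate}
\item[(i)] If $\supp\chi$ is an unbounded interval, then $\varepsilon_n=o(n^{-1/4})$ in every game with initial law $\chi$ that satisfies Assumptions \ref{a:data} and \ref{a:feedback}.
\item[(ii)] Otherwise there is such a game, with a unique MFG solution, for which $\liminf_n n^{1/4}\varepsilon_n>0$.
\end{enumerate}
\end{theorem}

To quantify (i) we need to quantify the connectedness of the support.

\begin{assump}\label{a:mills}
The support of $\chi$ is an unbounded interval, and $\chi$ has a density $\rho$ that is positive a.e.\ on it. The Mills ratio $m=\min\{F_\chi,1-F_\chi\}/\rho$ belongs to $L^q(\chi)$, where $F_\chi$ is the distribution function of $\chi$.
\end{assump}

For Student and Pareto laws $m$ grows linearly, so this asks no more than the moment of order $q$. If $\rho$ is log-concave, so are $F_\chi$ and $1-F_\chi$. Then $m$ is largest at the median, and hence bounded. Throughout, $\ell_n=\log n/\log\log n$.

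\begin{theorem}\label{t:upper}
Under Assumptions \ref{a:data}, \ref{a:feedback} and \ref{a:mills}, we have $\varepsilon_n=O(n^{-1/2+1/q}\sqrt{\log n})$. If moreover $m$ is bounded, in particular if $\chi$ is log-concave with unbounded support, then
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}\frac{\log(\sqrt n\,\varepsilon_n)}{\ell_n}\le\frac{\log K}{2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{t:lower}
Let $\chi$ be the standard Gaussian law. Let either $\sigma\equiv0$ and $K>1$, or $\sigma\equiv1$ and $K>2$. There is a game satisfying Assumptions \ref{a:data} and \ref{a:feedback}, with $\lambda\equiv1$, $\beta(\mu,a)=a$, a unique MFG solution and expansion constant $K$, such that
\[
\lim_{n\to\infty}\frac{\log(\sqrt n\,\varepsilon_n)}{\ell_n}=\frac{\log K}{2}.
\]
\end{theorem}

We do not know whether the constant in \eqref{eq:main} is optimal when $\sigma\equiv1$ and $1<K\le2$.

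The rest of this section proves the upper bounds. By reflection we may assume that $\supp\chi$ is unbounded above. The tool is the following inequality of Cheeger type.

\begin{definition}
Put $\osc_\mu(\phi)=\int|\phi-\int\phi\,d\mu|\,d\mu$. For $p\ge2$ and $p'=p/(p-1)$, let $\cI(p,M)$ be the set of laws $\mu$ such that
\[
\osc_\mu(\phi)\le M\|\phi'\|_{L^{p'}(\mu)}\qquad\text{for all }\phi\in C^1_b(\R).
\]
\end{definition}

We shall use that $\osc_\mu(\phi)\le2\int|\phi-a|\,d\mu$ for every real $a$.

\begin{lemma}\label{l:upper}
Let $\mu\in\cI(p,M)$ have a finite second moment. For $x<y$ and every Borel set $E\subset(x,y)$,
\begin{equation}\label{eq:iso}
u_\mu(x,y)\,|E|\le M\mu(E)^{1-1/p}.
\end{equation}
Moreover, for $n\ge2$ and $1\le R\le n$, with a universal constant $C$,
\begin{equation}\label{eq:wn}
w_n(\mu)\le C\left(\frac{R^2+MRn^{1/p}\log n}{n}+\int_{|z|>R}z^2\,\mu(dz)\right).
\end{equation}
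\end{lemma}
\begin{proof}
Let $0\le\psi\le1$ be continuous with compact support in $(x,y)$, and let $\phi'=\psi$. The function $\phi$ is constant on each side of the interval, and its two values differ by $\int\psi\,dz$. So $u\int\psi\,dz\le\osc_\mu(\phi)\le M\|\psi\|_{L^{p'}(\mu)}$. Letting $\psi\to\mathbf 1_E$ in $L^1(dz+\mu)$ proves \eqref{eq:iso}.

In particular $(y-x)u\le Mv^{1-1/p}\le Mn^{1/p}\max\{v,1/n\}$. In Lemma \ref{l:kernel}, use the bound $2u$ when $v\le1/n$ and the bound $(u+v)/(2nv)$ otherwise. In both cases
\[
H_n(x,y)\le\frac2n\left(1+\frac{Mn^{1/p}}{y-x}\right).
\]
Integrate this over the part of $[-R,R]^2$ where $y-x\ge1/n$. On the remaining strip use $H_n\le1$. Outside the square use $H_n\le2u$ and \eqref{eq:tail}. The sum of the three contributions gives \eqref{eq:wn}.
\end{proof}

We want to place $\hat\mu_t$ in $\cI(p,M)$ with good control of $M$ for large $p$. We begin by freezing the jump times.

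\begin{notation}
For a finite set $S\subset(0,T]$ with $\#S$ elements, let $Y^S$ start from $\xi$, solve $dY=B\,dt+\sigma\,dW$ outside $S$, and satisfy $Y^S_s=\Gamma_s(Y^S_{s-})$ for $s\in S$. Let $\mu^S_t$ be the law of $Y^S_t$. If $\cS$ is the set of jump times of $N$ in $(0,t]$, then $\hat\mu_t=\E\,\mu^{\cS}_t$.
\end{notation}

In the next three propositions Assumptions \ref{a:data}--\ref{a:mills} are in force, and constants do not depend on $p$, $t$ or $S$.

\begin{proposition}\label{p:frozen}
If $p\ge2$ and $m\in L^p(\chi)$, then $\mu^S_t\in\cI\big(p,\,C(1+\|m\|_{L^p(\chi)})e^{Cp}K^{\#S}\big)$.
\end{proposition}
\begin{proof}
Mollifying $B$, $\sigma$ and $h$ in $x$ does not increase their bounds, their Lipschitz constants or $K$. The solutions converge in $L^2$, and $\cI(p,M)$ is closed under weak convergence. We may thus assume that the coefficients are smooth in $x$, with bounded derivatives.

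Fix the initial point $x$ and set
\[
\mathcal E_r=\exp\left(\int_0^r\partial_x\sigma(s,Y^S_s)\,dW_s+\int_0^r\big(\partial_xB-\tfrac12(\partial_x\sigma)^2\big)(s,Y^S_s)\,ds\right).
\]
Apply the usual formulas for the derivative in $x$ and the Malliavin derivative \cite[Chapter 2]{N} between the points of $S$, and the chain rule at these points. We get
\[
\partial_xY^S_t=\mathcal E_t\prod_{s\in S,\ s\le t}\Gamma_s'(Y^S_{s-}),\qquad
D_rY^S_t=\sigma(r,Y^S_r)\frac{\mathcal E_t}{\mathcal E_r}\prod_{s\in S,\ r<s\le t}\Gamma_s'(Y^S_{s-}).
\]
Both are bounded in absolute value by $CK^{\#S}\mathcal J$, where $\mathcal J=\sup_{r\le t}\mathcal E_t/\mathcal E_r$. The martingale in the exponent has bounded quadratic variation, so its supremum has Gaussian tails. Hence $\|\mathcal J\|_{L^p}\le Ce^{Cp}$, uniformly in $x$ and $S$.

Let $\Psi=\phi(Y^S_t)$ and $U(x)=\E[\Psi\mid\xi=x]$. For fixed $x$ we use the Gaussian $L^1$ Poincar\'e inequality of Maurey and Pisier \cite{P}, which states that $\E|\Psi-\E\Psi|\le\sqrt{\pi/2}\;\E\|D\Psi\|_{L^2[0,T]}$ for $\Psi\in\mathbb D^{1,2}$. For the initial point, let $x_*$ be the median of $\chi$. Fubini's theorem gives
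\[
\int|U-U(x_*)|\,d\chi\le\int|U'|\min\{F_\chi,1-F_\chi\}\,dx=\int|U'|\,m\,d\chi.
\]
Combining the two estimates,
\[
\osc_{\mu^S_t}(\phi)\le\E|\Psi-U(\xi)|+\osc_\chi(U)\le CK^{\#S}\,\E\big[(1+m(\xi))\,\mathcal J\,|\phi'(Y^S_t)|\big].
\]
H\"older's inequality concludes the proof.
\end{proof}

Such inequalities need not survive mixing, since the components may lie far apart. The next step rules this out, and it is here that the unbounded support is used.

\begin{proposition}\label{p:overlap}
There is $\kappa>0$ with the following property. If $S\subset(0,t]$ is finite and nonempty, and $S'=S\setminus\{\min S\}$, then the measure $\mu^S_t\wedge\mu^{S'}_t$ has mass at least $\kappa$.
\end{proposition}
\begin{proof}
Let $s=\min S$. The laws $\mu^S_t$ and $\mu^{S'}_t$ are the images of $\nu_1=\mu^{\{s\}}_s$ and $\nu_0=\mu^\emptyset_s$ under the same Markov kernel. It is therefore enough to bound the mass of $\nu_0\wedge\nu_1$.

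The coefficients are bounded. So there is $R_0$, independent of $s$ and of the initial point, such that each of $Y^\emptyset_s$ and $Y^{\{s\}}_s$ lies within $R_0$ of the initial point with probability at least $1/2$. Put $x_0=x_*+R_0$ and $I=(x_0,x_0+1)$. For $i=0,1$,
\[
u_{\nu_i}(x_0,x_0+1)\ge\min\left\{\tfrac14,\ \tfrac12\chi\big((x_0+1+R_0,\infty)\big)\right\}>0.
\]
Proposition \ref{p:frozen} with $p=2$ and \eqref{eq:iso} now give $\nu_i(E)\ge c|E|^2$ for all Borel sets $E\subset I$. Consequently
\[
(\nu_0\wedge\nu_1)(\R)=\inf_E\big(\nu_0(E)+\nu_1(E^c)\big)\ge c\inf_E\big(|I\cap E|^2+|I\setminus E|^2\big)\ge c/2.\qedhere
\]
\end{proof}

We can now remove the jumps one at a time, always starting from the earliest.

\begin{proposition}\label{p:mix}
If $p\ge2$ and $m\in L^p(\chi)$, then $\hat\mu_t\in\cI(p,M_p)$ for all $t\le T$, where
\[
M_p=C\big(1+\|m\|_{L^p(\chi)}\big)\exp\big(Cp+CK^p/p\big).
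\]
\end{proposition}
\begin{proof}
Fix $\phi$ and write $a(S)=\int\phi\,d\mu^S_t$ and $\omega(S)=\osc_{\mu^S_t}(\phi)$. Integrate the inequality $|a(S)-a(S')|\le|\phi-a(S)|+|\phi-a(S')|$ against $\mu^S_t\wedge\mu^{S'}_t$. This gives $\kappa|a(S)-a(S')|\le\omega(S)+\omega(S')$. If $S^{(j)}$ denotes $S$ without its first $j$ points, it follows that
\[
|a(S)-a(\emptyset)|\le\frac2\kappa\sum_{j=0}^{\#S}\omega(S^{(j)}).
\]
Let $\Lambda=\int_0^t\lambda(s)\,ds$. On the simplex $\{s_1<\dots<s_k\}$ the law of $\cS$ has density $e^{-\Lambda}\prod_i\lambda(s_i)$. Integrating out the first $j$ points produces a factor at most $\Lambda^j/j!$. Hence
\[
\E\big[\omega(\cS^{(j)})\mathbf 1_{\{\#\cS\ge j\}}\big]\le\frac{\Lambda^j}{j!}\,\E\,\omega(\cS).
\]
Summing over $j$, we obtain
\[
\int|\phi-a(\emptyset)|\,d\hat\mu_t\le\E\big[\omega(\cS)+|a(\cS)-a(\emptyset)|\big]\le\Big(1+\frac{2e^\Lambda}{\kappa}\Big)\E\,\omega(\cS).
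\]
By Proposition \ref{p:frozen} and H\"older's inequality,
\[
\E\,\omega(\cS)\le C(1+\|m\|_{L^p(\chi)})\,e^{Cp}\,\|K^{N_t}\|_{L^p}\,\|\phi'\|_{L^{p'}(\hat\mu_t)}.
\]
It remains to note that $\|K^{N_t}\|_{L^p}=\exp(\Lambda(K^p-1)/p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Combine Proposition \ref{p:mix} with \eqref{eq:wn}, taking $p=q$ and $R=n^{1/q}$. This gives $\sup_tw_n(\hat\mu_t)\le Cn^{-1+2/q}\log n$, and Lemma \ref{l:nash} proves the first claim.

Suppose that $m$ is bounded. Then $\rho\ge c\min\{F_\chi,1-F_\chi\}$, so $\chi$ has exponentially decaying tails. Since $|Y_t-\xi|\le C(1+N_T)+|\int_0^t\sigma\,dW|$, we have $\sup_t\E e^{c|Y_t|}<\infty$ for some $c>0$. Take $R$ to be a large multiple of $\log n$ in \eqref{eq:wn}. For large $n$ and all $p\ge2$, Lemma \ref{l:nash} yields
\[
n\varepsilon_n^2\le C(\log n)^2\exp\left(Cp+\frac{CK^p}{p}+\frac{\log n}{p}\right).
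\]
If $K>1$, choose $p$ so that $K^p=\ell_n$. Then $p\sim\log\log n/\log K$, and the exponent equals $(\log K+o(1))\ell_n$. If $K=1$, choose $p=\sqrt{\log n}$, so that the exponent is $o(\ell_n)$. In both cases \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:support}(i)]
Let $Y^x$ solve \eqref{eq:Y} from $x$, and fix $t$. The map $x\mapsto Y^x_t$ has a continuous version, being a finite composition of jump maps and flows of Lipschitz diffusions. Since $\E|Y^x_t-x|^2\le C$, the Borel--Cantelli lemma shows that $Y^j_t\to\infty$ a.s.\ along the integers. Given $(W,N)$, the support of the law of $Y_t$ is the closure of the image of $\supp\chi$. It is therefore an interval unbounded above.

It follows that $\hat\mu_t((-\infty,x])>0$ implies $\hat\mu_t((x,y))>0$ for all $y>x$. So for $\mu=\hat\mu_t$ and any $x<y$, either $u=0$ or $v>0$. By Lemma \ref{l:kernel}, $\sqrt nH_n\to0$ pointwise. By the same lemma and \eqref{eq:tail},
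\[
\sqrt nH_n\le\sqrt u\le C(1+|x|+|y|)^{-q/2}
\]
uniformly in $t$, and this is integrable on $\R^2$ because $q>4$. Dominated convergence gives $\Delta_n=o(n^{-1/2})$, and Lemma \ref{l:nash} applies.
\end{proof}

\section{Games attaining the bounds}\label{s:ex}

All our examples use one family of games, in which the players track a target jump size and the Nash gap can be computed exactly.

\begin{proposition}\label{p:game}
Let $\chi$ have a moment of order $q>2$, let $\sigma\in\{0,1\}$, and let $h\colon[0,1]\times\R\to\R$ be bounded, measurable and uniformly Lipschitz in $x$. Let $\hat\mu_t$ be the law of $Y_t$, where
\begin{equation}\label{eq:ex}
dY_t=\sigma\,dW_t+h(t,Y_{t-})\,dN_t,\qquad Y_0\sim\chi,\qquad\lambda\equiv1.
\end{equation}
Consider the game with $T=1$, $A=[-\|h\|_\infty,\|h\|_\infty+1]$, $b=h(t,x)$, $\beta=a$, $g=0$ and
\[
f(t,x,\mu,a)=|a-h(t,x)-\theta(t,\mu)|,\qquad\theta(t,\mu)=1\wedge d_W(\mu,\hat\mu_t).
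\]
It satisfies Assumptions \ref{a:data} and \ref{a:feedback}, its unique MFG solution is given by $\hat\gamma=h$, and
\begin{equation}\label{eq:gap}
\varepsilon_n=\int_0^1\E\big[1\wedge d_W(\hat\mu_t^{(n)},\hat\mu_t)\big]\,dt.
\end{equation}
\end{proposition}
\begin{proof}
Assumption \ref{a:data} is immediate. Under the feedback $h$ the drift cancels the compensator, so the state solves \eqref{eq:ex}. Its cost against $\hat\mu$ is zero, and thus $h$ solves $G_\infty$.

Against any flow $\mu$, the feedback $h+\theta(t,\mu_t)$ has zero cost, so every optimal control has this form. If $\mu$ is the flow of a solution, comparison with \eqref{eq:ex} gives $\theta(t,\mu_t)^2\le C\int_0^t\theta(s,\mu_s)^2ds$. Hence $\mu=\hat\mu$.

In $G_n$ the dynamics are uncoupled. Under $\hat\gamma^n$ the states are independent copies of $Y$, and each player pays the right-hand side of \eqref{eq:gap}. Player 1 can pay zero by using $\eta_t=h(t,X^1_{t-})+\theta(t,\mu^n_{t-})$. This is a strategy, because the resulting equation has Lipschitz coefficients.
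\end{proof}

\begin{proof}[Proof of Theorem \ref{t:support}(ii)]
Take $\sigma=0$. If $\supp\chi$ is not an interval, take $h=0$ and let $[x,y]$ be an interval of length at most $1$ inside a bounded gap of the support. If $\supp\chi\subset[-R,R]$, take $h=2R+3$ and $(x,y)=(R+1,R+2)$. In both cases $v_{\hat\mu_t}(x,y)=0$ and $u_{\hat\mu_t}(x,y)\ge c$ for $t\in[\frac12,1]$. Lemma \ref{l:lower} and \eqref{eq:gap} give $\varepsilon_n\ge cn^{-1/4}$ for large $n$.
\end{proof}

\begin{remark}
Ellipticity cannot replace the unbounded support in Theorem \ref{t:upper}. In the second example above take $\sigma=1$ and $\frac1{4\log n}\le t\le\frac1{2\log n}$. Then $u\ge ct$ and $v\le P(|W_t|\ge1)\le2/n$. Lemma \ref{l:lower} and \eqref{eq:gap} give $\varepsilon_n\ge cn^{-1/4}(\log n)^{-5/4}$ for large $n$.
\end{remark}

\begin{remark}
The exponent $\frac12-\frac1q$ in Theorem \ref{t:upper} is also optimal. Take $\sigma=h=0$ and $1-F_\chi(x)=x^{-r}$ on $[1,\infty)$, with any $r>q$. With probability at least $1/4$ no sample exceeds $n^{1/r}$, whereas $\chi$ has mass $2^{-r}/n$ beyond $2n^{1/r}$. So $\varepsilon_n\ge cn^{-1/2+1/r}$. This also shows that the term $(q-2)/2$ printed in \cite[Theorem 3.1]{BCDP} should be read as $(q-2)/q$, the value derived in its proof.
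\end{remark}

For Theorem \ref{t:lower} we look for an interval that takes about $k$ jumps to reach and is thinned by a factor $K$ at nearly every one of them.

\begin{definition}
The flow $\hat\mu$ has \emph{$K$-bottlenecks} if there are $\delta\in(0,1]$, positive numbers $\pi_k$ and intervals $\cT_k\subset[0,1]$ such that, as $k\to\infty$,
\[
\log\pi_k\sim-k\log k,\qquad\log(\pi_{k-1}/\pi_k)=o(k),\qquad\log|\cT_k|=o(k),
\]
and, uniformly in $t\in\cT_k$,
\begin{equation}\label{eq:neck}
u_{\hat\mu_t}(k,k+\delta)\ge c\,\pi_k,\qquad v_{\hat\mu_t}(k,k+\delta)\le\pi_kK^{-k}e^{o(k)}.
\end{equation}
\end{definition}

From now on $\chi$ is standard Gaussian. Without Brownian noise, a periodic feedback that does not depend on time is enough.

\begin{proposition}\label{p:zero}
Let $\sigma=0$ and $K>1$. There is a function $h$ as in Proposition \ref{p:game}, with expansion constant $K$, for which $\hat\mu$ has $K$-bottlenecks.
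\end{proposition}
\begin{proof}
Let $\Pi$ be the projection onto $[-\frac12,\frac12]$, and define $h=\Gamma-\mathrm{id}$ by
\[
\Gamma(j+z)=j+1+\Pi(Kz),\qquad j\in\mathbb Z,\quad|z|\le\tfrac12.
\]
Then $h$ is continuous and periodic, and $\operatorname{Lip}(\Gamma)=K$. The iterates are $\Gamma^i(j+z)=j+i+\Pi(K^iz)$, and $Y_t=\Gamma^{N_t}(\xi)$. Take $\delta=\frac14$, $\pi_k=1/k!$ and $\cT_k=[1-\frac1k,1]$. Let $k\ge2$ and $t\in\cT_k$.

The event $\{N_t=0,\ \xi\le0\}$ gives $P(Y_t\le k)\ge c$. The event $\{N_t=k,\ \xi\ge\frac12\}$ gives $P(Y_t>k+\delta)\ge c\pi_k$. This is the first half of \eqref{eq:neck}.

If $N_t=i$ and $Y_t\in(k,k+\delta]$, then $|\xi-(k-i)|\le K^{-i}/4$. The latter event has probability at most $CK^{-i}e^{-(k-i)^2/4}$. Also $P(N_t=i)\le1/i!\le\pi_kk^{|k-i|}$. Summing over $j=k-i$ and completing the square,
\[
v_{\hat\mu_t}(k,k+\delta)\le C\pi_kK^{-k}\sum_{j\in\mathbb Z}(Kk)^{|j|}e^{-j^2/4}\le C\pi_kK^{-k}e^{\log^2(Kk)}.\qedhere
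\]
\end{proof}

With Brownian noise, a player who waits long enough between two jumps can diffuse into the bottleneck. We prevent this by moving the region where jumps have an effect, faster and faster, so that a player who waits is left behind.

\begin{proposition}\label{p:one}
The conclusion of Proposition \ref{p:zero} also holds for $\sigma=1$ and $K>2$.
\end{proposition}
\begin{proof}
Let $\tau_j$ be proportional to $1/(j\log^4(j+1))$, with $\sum_{j\ge1}\tau_j=1$. Put $t_0=0$, $t_j=\tau_1+\dots+\tau_j$, and
\[
\pi_k=\tau_1\cdots\tau_k,\qquad\cT_k=[t_k-\tau_k/2,\,t_k],\qquad\delta=\frac{K-2}{10(K-1)}<\frac1{10}.
\]
The asymptotic conditions on $\pi_k$ and $\cT_k$ hold. We call $(t_{j-1},t_j]$ the $j$th window, and for $t$ in it we set
\[
\Gamma_t(x)=\max\big\{x,\ j+\min\{K(x-j+1),\,6\delta\}\big\}.
\]
At $t=0$ and $t=1$ let $\Gamma_t=\mathrm{id}$. These maps are nondecreasing, $0\le h=\Gamma_t-\mathrm{id}\le2$, and the expansion constant is $K$. In terms of $z=x-j+1$, a jump is of one of three kinds:
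\begin{itemize}
\item \emph{idle}, if $z\le10\delta-1$, where $\Gamma_t$ is the identity;
\item \emph{expanding}, if $10\delta-1<z<6\delta/K$, where $\Gamma_t$ has slope $K$;
\item \emph{saturated}, if $z\ge6\delta/K$, where $\Gamma_t(x)\ge j+6\delta$.
\end{itemize}

Fix a large $k$ and $t\in\cT_k$, and cut the $k$th window at time $t$. Let $j+Z_j$ be the state at the end of window $j$, so that $Z_0=\xi$ and $Z_k=Y_t-k$. Then $Z_j=\Phi_j(Z_{j-1})$, where $\Phi_j$ is a continuous, nondecreasing, piecewise linear map determined by the noise in window $j$. Call a window \emph{calm} if $\max W-\min W\le\delta$ on it. Window $j$ fails to be calm with probability at most $2e^{-\delta^2/(8\tau_j)}$.

\emph{Step 1: one calm window.} Let $Q=[9\delta-1,4\delta]$. In a calm window the following hold.
\begin{enumerate}
\item[(a)] $\Phi_j(z)\le\max\{z-1,6\delta\}+\delta$.
\item[(b)] If $z\ge4\delta$ and $N$ jumps in the window, then $\Phi_j(z)\ge5\delta$.
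\item[(c)] If $z\le7\delta$ and $\Phi_j(z)\in Q$, then $N$ jumps in the window, $z\in Q$, and both one-sided slopes of $\Phi_j$ at $z$ are at least $K$.
\end{enumerate}
For (a), note that a jump which moves the state leaves it at or below $j+6\delta$. For (b), the first jump is saturated because $3\delta\ge6\delta/K$. Since jumps never move the state down, any saturated jump forces $\Phi_j(z)\ge5\delta$.

In (c), no jump can therefore be saturated. If none were expanding, we would have $\Phi_j(z)\le8\delta-1$, which lies below $Q$. So some jump is expanding and all others are idle or expanding, which gives the bound on the slopes. The first expanding jump requires $z\ge9\delta-1$, and (b) gives $z<4\delta$.

\emph{Step 2: the mass on the two sides.} Suppose that $\xi\ge4\delta$, and that each of the $k$ windows is calm and contains a jump. By (b), $Z_k\ge5\delta$. All windows are calm with probability at least $c$, because these events are independent, have positive probability, and have summable failure probabilities. Independently, all of them contain a jump with probability at least $\pi_k/(2e)$. Hence $P(Y_t>k+\delta)\ge c\pi_k$. Also $P(Y_t\le k)\ge P(N_1=0,\ \xi+W_t\le0)=1/(2e)$. This proves the first half of \eqref{eq:neck}.

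\emph{Step 3: the mass in the bottleneck.} Let $r=\lfloor k/\log^2k\rfloor$. Let $\Omega_k$ be the event that windows $r+1,\dots,k$ are calm and that $|\xi|+2\max_{[0,1]}|W|\le r/4$. For large $k$,
\[
P(\Omega_k^c)\le2ke^{-cr\log^4r}+Ce^{-cr^2}\le e^{-ck\log^2k}\le\pi_kK^{-k}.
\]
We always have $Y_{t_r}\le\max\{\xi,r+6\delta\}+2\max_{[0,1]}|W|$. So $Z_r\le r/2$ on $\Omega_k$, and $r$ applications of (a) give $Z_{2r}\le7\delta$.

Now condition on the noise in windows $2r+1,\dots,k$, and suppose that they are calm. Consider the interval
\[
V=\{z\le7\delta:\ \Phi_k\circ\dots\circ\Phi_{2r+1}(z)\in Q\}.
\]
For $z\in V$, all intermediate values are at most $7\delta$ by (a). We can thus apply (c) backwards from window $k$. It shows that $V$ is empty unless each of these windows contains a jump, and that the composition has slope at least $K^{k-2r}$ on $V$. Since $|Q|\le1$, we get $|V|\le K^{2r-k}$.

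The variable $Z_{2r}$ is independent of this noise, and its density is bounded uniformly in $r$. Indeed, let $\zeta$ be the time elapsed at $t_{2r}$ since the last jump of $N$, or since $0$ if there is none. Given $N$ and the state at time $t_{2r}-\zeta$, the variable $Z_{2r}$ is Gaussian with variance $\zeta$, and $\E\zeta^{-1/2}\le\sqrt\pi+t_1^{-1/2}$. Therefore
\[
v_{\hat\mu_t}(k,k+\delta)\le P(Z_k\in Q)\le P(\Omega_k^c)+CK^{2r-k}\prod_{j=2r+1}^k\tau_j\le\pi_kK^{-k}\Big(1+\frac{CK^{2r}}{\pi_{2r}}\Big).
\]
The logarithm of the last factor is $O(r\log r)=o(k)$. This completes \eqref{eq:neck}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Take the game of Proposition \ref{p:game}, with $h$ from Proposition \ref{p:zero} or \ref{p:one}. Fix $K_0\in(1,K)$, and let $k=k(n)$ be the least positive integer with $\pi_k\le K_0^{2k}/n$. Then $k\to\infty$. By minimality and $\log(\pi_{k-1}/\pi_k)=o(k)$,
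\[
n\pi_k=K_0^{2k}e^{o(k)}.
\]
Taking logarithms gives $k\log k\sim\log n$, that is, $k\sim\ell_n$.

Let $t\in\cT_k$, and let $u_0=c\pi_k$ be the lower bound in \eqref{eq:neck}. Then $u_0\ge1/n$ for large $n$, and
\[
\frac{v_{\hat\mu_t}(k,k+\delta)}{\sqrt{u_0/n}}\le\sqrt{n\pi_k}\,K^{-k}e^{o(k)}=(K_0/K)^ke^{o(k)}\longrightarrow0.
\]
So Lemma \ref{l:lower} applies for every $t\in\cT_k$, and \eqref{eq:gap} yields
\[
\varepsilon_n\ge c\,|\cT_k|\,(\pi_k/n)^{1/4}=n^{-1/2}K_0^{k/2}e^{o(k)}.
\]
Hence $\liminf_n\ell_n^{-1}\log(\sqrt n\,\varepsilon_n)\ge\frac12\log K_0$. Letting $K_0\uparrow K$ gives the lower bound, and Theorem \ref{t:upper} gives the matching upper bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCDP} C. Benazzoli, L. Campi and L. Di Persio, \emph{$\varepsilon$-Nash equilibrium in stochastic differential games with mean-field interaction and controlled jumps}, arXiv preprint, October 2017. References are to this version.
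\bibitem{BCDP1} C. Benazzoli, L. Campi and L. Di Persio, \emph{Mean field games with controlled jump-diffusion dynamics: existence results and an illiquid interbank market model}, arXiv:1703.01919.
\bibitem{BJPR} A. Block, Z. Jia, Y. Polyanskiy and A. Rakhlin, \emph{Rate of convergence of the smoothed empirical Wasserstein distance}, arXiv preprint, 2022.
\bibitem{BL} S. Bobkov and M. Ledoux, \emph{One-dimensional empirical measures, order statistics, and Kantorovich transport distances}, Mem. Amer. Math. Soc. 261 (2019), no. 1259.
\bibitem{CD} R. Carmona and F. Delarue, \emph{Probabilistic analysis of mean-field games}, SIAM J. Control Optim. 51 (2013), 2705--2734.
\bibitem{DT} M. F. Djete and N. Touzi, \emph{On approximate Nash equilibria in mean field games}, arXiv:2601.20910.
\bibitem{FG} N. Fournier and A. Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields 162 (2015), 707--738.
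\bibitem{HHL} J. Han, R. Hu and J. Long, \emph{A class of dimension-free metrics for the convergence of empirical measures}, arXiv:2104.12036.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006), 221--252.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007), 229--260.
\bibitem{MR} N. Madras and D. Randall, \emph{Markov chain decomposition for convergence rate analysis}, Ann. Appl. Probab. 12 (2002), 581--606.
\bibitem{N} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{P} G. Pisier, \emph{Probabilistic methods in the geometry of Banach spaces}, in Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, 167--241.
\bibitem{YGH} B. Yardim, A. Goldman and N. He, \emph{When is mean-field reinforcement learning tractable and relevant?}, arXiv:2402.05757.
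\end{thebibliography}
\end{document}
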